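# Multiple Reward Functions Make Linear Q-Functions Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that multiple reward functions can remove the exponential dependence on the horizon from reinforcement learning with linear value function approximation. With one reward, linearity of the optimal Q-function does not suffice for efficient learning, even given a simulator. We prove that it suffices, in polynomial time, if it holds over a range of preferences and actions with different features differ in some expected outcome. No action gap, margin condition or Bellman completeness is assumed. The proof rests on a property of every finite-horizon Markov decision process: at all but a small fraction of preferences, regret grows quadratically with the outcome differences of the actions taken. With $p$ features, horizon $T$, an optimal design and $m$ successive cohorts of data, the worst-case sample size is $p^{\Theta(T/m)}$ up to polynomial factors. We also give a polynomial bound that needs no value model, statistically valid certificates that an action is dominated, and a proof that ordinary fitted-Q iteration is uniformly asymptotically linear at most preferences.

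**Keywords:** reinforcement learning, multiple rewards, linear regression, sample complexity, dynamic treatment regimes

## 1. Introduction

Sequential Multiple Assignment Randomized Trials (SMARTs) (Murphy, 2005) record several outcomes of treatment, such as symptoms, side-effects and quality of life. Patients disagree about how these should be weighed. Lizotte, Bowling and Murphy (2012) responded by analyzing all weightings at once. They model the optimal action values by

$$Q_t(s,a,\delta)=\phi_t(s,a)^{\mathsf T}\beta_t(\delta),\tag{1}$$

where the *preference* $\delta$ weights $D$ basis rewards, and they compute the fitted-Q estimate of $\beta_t(\delta)$ exactly as a function of $\delta$. The resulting decision aid displays the preferences under which each treatment appears best. They leave open how much confidence that display deserves.

The theory for one reward is discouraging. With $p$ features, each regression can multiply the error of the preceding one by about $\sqrt p$, so fitted-Q iteration may need exponentially many patients in the number of stages $T$. Changing the algorithm does not help. Even with an exactly linear optimal Q-function and a simulator, every method needs $\min\{e^{\Omega(p)},\Omega(2^T)\}$ samples in the worst case (Weisz et al., 2021). Treating many preferences would seem only to make matters worse.

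We show that it can make them exponentially better. Model (1) asserts linearity over a *range* of preferences, and the optimal value is convex in the preference. Near-ties between actions with different outcomes give this convex function curvature, and its total curvature is bounded. At most preferences, therefore, a coefficient error $\rho$ costs only $O(\rho^2)$ in regret. If we regress on returns observed under the policy learned for later stages, each stage squares the inherited error before multiplying it by $\sqrt p$, and small errors stay small. Any remaining preference can be handled by learning at a random preference nearby.

## 2. Existing Results and Our Contributions

Sample complexity with multiple rewards has been studied mainly for finite state spaces (Wu et al., 2021; Wang, 2026). With linear features and one reward, polynomial bounds require more than linearity of the optimal Q-function. It suffices that the linear functions be closed under Bellman backups, a property called *Bellman completeness* (Munos and Szepesvári, 2008). It also suffices that every policy have a linear Q-function (Lattimore et al., 2020), or that the best action beat all others by a fixed gap (Du et al., 2020; Li et al., 2021). A gap is ruled out whenever the best treatment changes as a continuous measurement crosses a threshold and the values vary continuously.

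On the negative side, Weisz et al. (2022) extend the simulator lower bound to polynomially many actions. Wang, Wang and Kakade (2021) show that a gap does not help a learner who must explore unaided. Wang, Foster and Kakade (2021) and Zanette (2021) give exponential lower bounds for batch data. Johnson et al. (2023) show that $\Omega(\log\log p)$ batches are necessary in a discounted setting.

This paper contributes:

- A quadratic growth inequality that holds at most preferences in every MDP, with constants independent of the numbers of states and actions (Theorem 3).
- A polynomial-time algorithm for model (1) when the outcomes separate the actions (Theorem 6). To our knowledge this is the first polynomial guarantee obtained from linearity of the optimal Q-function across preferences.
- A lower bound showing that the algorithm's trade-off between sample size and number of cohorts is optimal up to the constant in the exponent (Theorem 8).
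- A version that assumes only a class containing the optimal decision rules (Theorem 9).
- Measures of uncertainty for dominated actions and for the estimator of Lizotte et al. (Corollary 10 and Theorem 11).

## 3. Background

We first set out the framework and our two conditions, and then compare our argument with its closest relatives.

### 3.1 Problem Framework

We consider a Markov decision process (MDP) with stages $t=1,\dots,T$, standard Borel state spaces, and finite action sets of any size. Each step yields a random reward vector $r_t\in[0,1]^D$. For $\delta\in\mathbb R^D$, let $Q_t(s,a,\delta)$ and $V_t(s,\delta)$ be the optimal values for the reward $\delta^{\mathsf T}r_t$. Let $\pi_\delta$ be the optimal policy, with ties broken in a fixed order. Policies are deterministic and Markov unless stated otherwise.

Preferences lie in the probability simplex $\Delta\subset\mathbb R^D$. For $\delta_0\in\Delta$ and $0<\eta\le1$, we write

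$$\Delta(\delta_0,\eta)=(1-\eta)\delta_0+\eta\Delta$$

for a small simplex containing $\delta_0$. Taking $\eta=1$ gives $\Delta$.

Let $q_t(s,a,\delta)\in[0,T]^D$ be the expected sum of reward vectors when we take $a$ in $s$ and then follow $\pi_\delta$. The *outcome difference* and the *loss* of an action are

$$d_t(s,a,\delta)=q_t(s,a,\delta)-q_t(s,\pi_\delta(s),\delta),\qquad g_t(s,a,\delta)=V_t(s,\delta)-Q_t(s,a,\delta).$$

Note that $g_t=-\delta^{\mathsf T}d_t\ge0$.

**Data.** A *design* is a distribution $\mu_t$ over state-action pairs at each stage. An *episode started at $t$* draws $(S_t,A_t)$ from $\mu_t$ and then follows a policy of our choice. In a trial, this is a patient who is randomized as usual through stage $t$. A *cohort* is a set of episodes whose policies are fixed before any of them is observed. An ordinary SMART is one cohort.

There are at most $p$ features per stage, and their second moment matrix under $\mu_t$ is invertible. We use coordinates in which this matrix is the identity. Our algorithms do not need to know these coordinates. We assume the leverage bound

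$$\|\phi_t(s,a)\|^2\le\kappa\quad\text{for all }t,s,a,$$

where $\|\cdot\|$ is the Euclidean norm. With a simulator and a compact feature set, an optimal design achieves $\kappa\le p$ (Kiefer and Wolfowitz, 1960).

**Definition 1 (Linearity)** *The problem is $\xi$-linear at $\delta$ if there are vectors $\beta_t(\delta)$ with $|Q_t(s,a,\delta)-\phi_t(s,a)^{\mathsf T}\beta_t(\delta)|\le\xi$ for all $t,s,a$.*

**Definition 2 (Separation)** *For $0<c\le1$, the problem is $c$-separated at $\delta$ if, for all $t,s,a$,*

$$\|d_t(s,a,\delta)\|_1\ge c\,\|\phi_t(s,a)-\phi_t(s,\pi_\delta(s))\|.$$

Separation allows exact ties in value. It asks only that different actions differ in *some* outcome, which may be one the patient gives no weight. It holds if $\|d_t\|_1\ge2c\sqrt\kappa$ for every action other than $\pi_\delta(s)$. For example, in Section 5.2 of Lizotte et al. (2012), the last-stage outcomes are $[1\ \ \psi_s]B^a$ for a state feature $\psi_s$ and $2\times2$ matrices $B^a$. That stage is separated whenever the differences $B^a-B^b$ are nonsingular.

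### 3.2 Related Approaches

*Margin and curvature conditions* limit the frequency of near-ties and are known to give fast regret rates (Qian and Murphy, 2011; Hu et al., 2021; Duan and Wainwright, 2024). Those works assume such conditions or verify them in particular models. We derive one for arbitrary MDPs. Qualitatively, quadratic growth for generic linear objectives is familiar in convex optimization (e.g., Bolte et al., 2011). We need a quantitative form in which mistakes in different states cannot cancel.

*Regularization and perturbation* also remove ties. The closest result to our upper bound is that of Foster et al. (2025), who show that a linear *KL-regularized* optimal Q-function is learnable with resets. We share with that work the idea that curvature can stop errors from compounding. Their curvature comes from the regularizer, and their model is for the regularized values, whereas we model the ordinary values. Li et al. (2020) perturb rewards at random to create a gap in finite MDPs, but that gap shrinks with the number of states. Learning backward in time from returns under the learned policy follows Bagnell et al. (2003) and Du et al. (2020).

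## 4. Near-Ties Across Preferences

We start with the simplest case and then give the general inequality. Proofs for this and later sections are in Appendix A.

### 4.1 Quadratic Growth: One Stage, $D=2$ Basis Rewards

Let $s$ be uniform on $[0,1]$, and let two actions have rewards $(s,0)$ and $(0,1-s)$. At preference $(\delta_1,\delta_2)$ the best action changes at $s=\delta_2$, and the wrong action loses $|s-\delta_2|$. No preference has a gap. However, the two outcome vectors are always at $\ell_1$ distance one, and a policy that errs with probability $w$ has regret at least $w^2/4$.

For another distribution of $s$, such a bound fails where the distribution concentrates near $\delta_2$. A distribution can concentrate near only a small fraction of thresholds.

### 4.2 Quadratic Growth: Arbitrary Horizon, Arbitrary $D$

This reasoning does not extend directly to several stages. The states a policy visits depend on $\delta$, and at each $\delta$ it might steer toward the states that are tied there. Convexity limits this.

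For a distribution $\nu$ over stage-$t$ states, define the regret and the total outcome difference of a policy $\pi$ started from $\nu$:

$$R_\nu(\pi,\delta)=\sum_{u=t}^TE^\pi g_u(S_u,A_u,\delta),\qquad W_\nu(\pi,\delta)=\sum_{u=t}^TE^\pi\|d_u(S_u,A_u,\delta)\|_1.$$

**Theorem 3 (Quadratic growth)** *For every MDP and every $\nu$, there is a measurable $K_\nu:\Delta\to[0,\infty]$ such that, whenever $K_\nu(\delta)<\infty$,*

$$W_\nu(\pi,\delta)^2\le K_\nu(\delta)\,R_\nu(\pi,\delta)\quad\text{for every policy }\pi.\tag{2}$$

*If $\delta$ is uniform on any $\Delta(\delta_0,\eta)$, then for every $k>0$,*

$$P\big(K_\nu(\delta)>k\big)\le\frac{48D^4T^3}{\eta k}.\tag{3}$$

The theorem uses neither linearity nor separation. Combining it with them makes regret second order in the coefficient error.

**Lemma 4 (Regret of greedy policies)** *Let the problem be $\xi$-linear and $c$-separated at $\delta$, and let $\nu$ be a distribution over stage-$t$ states. If $\rho>0$ and $\|\hat\beta_u-\beta_u(\delta)\|\le\rho$ for all $u\ge t$, then the policy $\hat\pi$ that is greedy for $\hat\beta$ satisfies*

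$$R_\nu(\hat\pi,\delta)\le K_\nu(\delta)\rho^2/c^2+4T\xi.$$

Let $\nu_t$ be the law of $S_t$ in an episode started at $t-1$. Put $K(\delta)=\max_{2\le t\le T}K_{\nu_t}(\delta)$, or zero if $T=1$. For $\delta$ uniform on $\Delta(\delta_0,\eta)$, a union bound gives

$$P\big(K(\delta)>k\big)\le48D^4T^4/(\eta k).\tag{4}$$

## 5. Learning with Multiple Reward Functions

We first learn at preferences where $K$ is small, then at every preference, and finally without a value model.

### 5.1 Linear Function Approximation: Most Preferences

Divide the stages into $m$ consecutive blocks of length at most $L=\lceil T/m\rceil$. Algorithm 1 spends one cohort on each block. For $m=1$ it is fitted-Q iteration with clipping and sample splitting. For $m=T$ every regression target is an observed return.

**Algorithm 1** Fitted-Q Iteration in Cohorts, Fixed Preference $\delta$

For each block, from last to first:

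1. For each stage $t$ of the block, collect $n$ independent episodes started at $t$. Later actions inside the block are arbitrary. After the block, act greedily for the coefficients already fitted.
2. For each stage $t$ of the block, from last to first, compute $\hat\beta_t$ by least squares regression of $y$ on $\phi_t(S_t,A_t)$, using the episodes started at $t$.
   - At the last stage of the block, $y=\delta^{\mathsf T}(r_t+\dots+r_T)$.
   - At other stages, $y=\delta^{\mathsf T}r_t+\hat V_{t+1}(S_{t+1})$, where $\hat V_{t+1}(s)$ is $\max_a\phi_{t+1}(s,a)^{\mathsf T}\hat\beta_{t+1}$ clipped to $[0,T-t]$.

Errors can grow within a block by the factor $\Lambda=(4\kappa)^{L/2}$. Lemma 4 squares them between blocks.

**Proposition 5** *Let the problem be $\xi$-linear and $c$-separated at $\delta$, with $K(\delta)\le k$. Let $\alpha\in(0,1)$ and suppose that*

$$0<\rho\le\min\Big\{1,\frac{c^2}{2\Lambda k}\Big\},\qquad\xi\le\frac{\rho}{32T\Lambda},\qquad n\ge\frac{2304\,\kappa T^2\Lambda^2}{\rho^2}\log\frac{3pT}{\alpha}.$$

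*Then, with probability at least $1-\alpha$, Algorithm 1 has $\|\hat\beta_t-\beta_t(\delta)\|\le\rho$ for all $t$.*

### 5.2 Linear Function Approximation: Every Preference

A patient's own preference $\delta_0$ may have $K(\delta_0)=\infty$. We avoid it by moving slightly, and we combine independent runs with the standard metric median (see Hsu and Sabato, 2016).

**Algorithm 2** Learning at an Arbitrary Preference $\delta_0$

1. Draw $B$ preferences independently and uniformly from $\Delta(\delta_0,\eta)$.
2. Run Algorithm 1 at each of them, using separate episodes within the same $m$ cohorts.
3. At each stage, measure distance with the pooled empirical second moment matrix of the features. Among the $B$ estimates, return the one at the center of the smallest ball that contains more than half of them.

Our main result follows.

**Theorem 6 (Polynomial-time learning)** *Let $\delta_0\in\Delta$, let $\varepsilon,\alpha\in(0,1)$, and put $\eta=\varepsilon/(24T\sqrt\kappa)$. Suppose the problem is $\xi$-linear at every preference in $\Delta(\delta_0,\eta)$ and $c$-separated at almost every one, where*

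$$\xi\le\frac{10^{-6}c^2\varepsilon}{D^4T^6(4\kappa)^{L+1}}.$$

*With suitable $n$ and $B$, Algorithm 2 uses $m$ cohorts and*

$$N=O\Big((4\kappa)^{2L+2}\,\frac{D^8T^{13}}{c^4\varepsilon^2}\,\log(2pT)\log\frac2\alpha\Big)$$

*episodes, and with probability at least $1-\alpha$ its output satisfies*

$$|\phi_t(s,a)^{\mathsf T}\hat\beta_t-Q_t(s,a,\delta_0)|\le\varepsilon\quad\text{for all }t,s,a.$$

*It makes $O(NT)$ maximizations of a linear function over the actions at a state, and $\mathrm{poly}(N,p,D,T)$ other arithmetic operations.*

For $m=T$, both the cost and the reciprocal of the tolerated model error are polynomial in all parameters. The greedy policy has regret at most $2T\varepsilon$ from every state. If $\xi=0$ and separation holds at $\delta_0$, the proof and Lemma 4 improve this to $K_\nu(\delta_0)\varepsilon^2/c^2$ from $\nu$. Thus regret decays like $N^{-1/2}$ at every preference and like $N^{-1}$ at almost every preference.

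Separation is automatic if each treatment has its own cost or convenience, which a patient may weigh. This gives a statement about a single reward with no separation hypothesis.

**Corollary 7** *Consider one reward and at most $A$ actions per stage. Suppose the optimal Q-function remains linear whenever bonuses $b_t(a)\in[0,\varepsilon]$, depending only on stage and action, are added to the reward. Then the original optimal Q-function can be learned to uniform accuracy $\varepsilon$, with probability $1-\alpha$, using $\mathrm{poly}(p,\kappa,T,A,1/\varepsilon,\log(1/\alpha))$ episodes and time.*

#### 5.2.1 Complexity

Neither hypothesis of Theorem 6 can be dropped. Take the hard instances of Weisz et al. (2021).

- Using $D$ copies of their reward gives linearity at every preference.
- Adding instead the known rewards $(1+\phi_{t,i}/\sqrt\kappa)/2$, one for each stage $t$ and coordinate $i$, gives separation at every preference with $c=1/(2\sqrt\kappa)$. Linearity still holds at the original preference.

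In both cases the new rewards carry no information, so the problem remains exponentially hard.

The cohorts are necessary too.

**Theorem 8 (Number of cohorts)** *There is an absolute constant $C$ with the following property. Let $m,L,D\ge1$, $T=mL+2$ and $p\ge CL^5$. There is a family of problems with common features and a common design, with $\kappa=p$, that are $0$-linear and $1/(4L\sqrt p)$-separated at every preference. Any learner with $m$ cohorts and at most*

$$p^{(L-1)/9}/(4T)$$

*episodes, on some member of the family, selects a first action of loss at least $1/2$ with probability at least $1/2$. This holds even if episodes may start at arbitrary state-action pairs and follow randomized, history-dependent policies.*

Together, Theorems 6 and 8 give a worst-case sample size of $p^{\Theta(T/m)}$, up to polynomial factors. With one cohort, no method improves on the exponential order of fitted-Q iteration. Polynomial sample size is attainable exactly when $m=\Omega(T)$.

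### 5.3 Policy Classes: Learning Without a Value Model

Lizotte et al. (2012, Section 7.2) observe that policies can be simple even when value functions are complicated. Our argument can use that simplicity directly.

Let $\sigma_t$ be state distributions from which episodes can start, with $\sigma_1$ the initial distribution. Suppose every transition law into stage $t$ is at most $C_0\sigma_t$, where $C_0\ge1$. Let $\Pi_t$ be a class of decision rules with at most $(en)^v$ distinct restrictions to any $n$ states, satisfying the usual measurability conditions.

**Theorem 9** *Let there be at most $A$ actions per stage. Suppose that, for almost every $\delta\in\Delta$, each $\Pi_t$ contains the stage-$t$ rule of $\pi_\delta$, and $\|d_t(s,a,\delta)\|_1\ge c$ whenever $a\ne\pi_\delta(s)$. Then for any $\delta_0\in\Delta$, a policy with $R_{\sigma_1}(\hat\pi,\delta_0)\le\varepsilon$ can be found with probability $1-\alpha$ from*

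$$\mathrm{poly}(A,C_0,v,D,T,1/c,1/\varepsilon,1/\alpha)$$

*episodes, by solving $T$ weighted classification problems.*

The method is policy search by dynamic programming (Bagnell et al., 2003), run at a random preference. With one reward and no separation, that method can need $e^{\Omega(T)}$ episodes (Krishnamurthy et al., 2025), and every proper deterministic learner needs $2^{\Omega(\sqrt T)}$ in the worst case (Li, 2026).

## 6. Dominated Actions and Measures of Uncertainty

We now return to the decision aid.

### 6.1 Certifying Domination

An action is *dominated* at a state if no preference makes it optimal there. It is *globally dominated* if this holds at every state. Lizotte et al. determine these properties for the estimated Q-function. We can certify them for the true one.

**Corollary 10** *Fix $D$, take $m=T$, and suppose the hypotheses of Theorem 6 hold throughout $\Delta$. From polynomially many episodes we can construct sets $\hat{\mathcal A}_t(s,\delta)$ with the following property. With probability at least $1-\alpha$, simultaneously for all $t$, $s$ and $\delta$, the set $\hat{\mathcal A}_t(s,\delta)$ contains every optimal action and no action of loss greater than $8\varepsilon$.*

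On this event, an action absent from the sets at $s$ for all $\delta$ is dominated at $s$. An action absent at every state is globally dominated.

### 6.2 Ordinary Fitted-Q Iteration on a Single Trial

Suppose now that we have $N$ independent complete trajectories from one SMART, and that $\mu_t$ is the law of $(S_t,A_t)$. Let $\hat\beta_t(\delta)$ be the estimator of Lizotte et al., without clipping or splitting. Near ties, the maximization over actions makes such estimators non-regular, and normal approximations do not hold uniformly (Robins, 2004; Laber et al., 2014). Theorem 3 confines this difficulty to few preferences.

Fix $\delta$ and define

$$x_t=\phi_t(S_t,A_t),\qquad x_t^*=\phi_t(S_t,\pi_\delta(S_t)),\qquad C_t=E[x_tx_{t+1}^{*\mathsf T}],$$

$$e_t=\delta^{\mathsf T}r_t+V_{t+1}(S_{t+1},\delta)-Q_t(S_t,A_t,\delta),$$

with $V_{T+1}=0$. Put $z_T=x_Te_T$ and $z_t=x_te_t+C_tz_{t+1}$. These vectors are bounded and have mean zero. Write $P_N$ for the sample average.

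**Theorem 11** *There is a constant $\Gamma$, depending only on $T$ and $\kappa$, with the following property. Let the problem be $0$-linear and $c$-separated at $\delta$. Let $\alpha\in(0,1)$, $\lambda=\log(e/\alpha)$ and $N\ge\Gamma\lambda$. Then, with probability at least $1-\alpha$,*

$$\max_t\|\hat\beta_t(\delta)-\beta_t(\delta)-P_Nz_t\|\le\Gamma\Big(1+\frac{K(\delta)}{c^2}\Big)\frac\lambda N.$$

By (4), $K(\delta)\le N^{1/4}$ outside a fraction $48D^4T^4N^{-1/4}$ of preferences. At the remaining preferences, the estimation error is a sample mean plus a remainder of order $N^{-3/4}$, so the usual normal approximation applies. The constants are uniform over all MDPs satisfying the hypotheses, including sequences that approach a tie as $N$ grows.

### 6.3 Limitations

Linearity over a range of preferences is a substantial assumption, and it is stronger than linearity at one. Our algorithms need bounds on $\kappa$ and $c$. The exponents are not optimized and do not give practical trial sizes. Theorem 8 uses very large action sets. Theorem 11 concerns one preference at a time, its exceptional set depends on the unknown MDP, and its constant is exponential in $T$.

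## 7. Discussion and Future Work

### 7.1 Many Basis Rewards

Theorem 6 is polynomial in $D$ for a given preference, but Corollary 10 uses a grid of size exponential in $D$. Returns observed under one preference's policy cannot simply be reused for another. It would be useful to identify additional structure that permits such reuse.

### 7.2 Locating the Exceptional Preferences

The function $K_\nu$ is built from second differences of the optimal value in $\delta$. The exact algorithms of Lizotte et al. expose the second differences of its estimate. This suggests a diagnostic for preferences at which normal approximations are unreliable, though we have not proved one valid.

## 8. Conclusion

We have shown that near-ties between actions with different outcomes are rare at most preferences in every finite-horizon MDP. When the outcomes separate the actions, this makes the linear model of Lizotte et al. learnable in polynomial time, although its one-reward counterpart is exponentially hard. We have also determined the order of the number of cohorts this requires, and obtained guarantees for the resulting decision aid.

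## Appendix A. Proofs

We use two standard bounds for $n$ independent, identically distributed observations.

**(F1)** If $\|X\|\le b$ and $\lambda\ge1$, then the sample mean is within $3b\sqrt{\lambda/n}$ of $EX$ with probability at least $1-e^{-\lambda}$. Indeed, the expected distance is at most $b/\sqrt n$, and the bounded differences inequality adds $b\sqrt{2\lambda/n}$.

**(F2)** If $x$ has dimension at most $p$, $Exx^{\mathsf T}=I$ and $\|x\|^2\le\kappa$, then the empirical second moment matrix satisfies $I/2\preceq\hat\Sigma\preceq2I$ with probability at least $1-2pe^{-n/(8\kappa)}$ (Tropp, 2012, Theorem 1.1).

### A.1 Proof of Theorem 3

Let $J(\pi)\in[0,T]^D$ be the expected total reward vector from $\nu$, and let $F(x)=\max_\pi x^{\mathsf T}J(\pi)$ for $x\in\mathbb R^D$. The function $F$ is convex and positively homogeneous. Telescoping the outcome vectors of $\pi_\delta$ along a trajectory of $\pi$ gives

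$$J(\pi)-J(\pi_\delta)=\sum_{u=t}^TE^\pi d_u(S_u,A_u,\delta).\tag{5}$$

In particular, $R_\nu(\pi,\delta)=F(\delta)-\delta^{\mathsf T}J(\pi)$. With $\mathbf e_j$ the $j$th coordinate vector, define

$$M_j(x)=\sup_{h>0}\frac{F(x+h\mathbf e_j)+F(x-h\mathbf e_j)-2F(x)}{h^2},\qquad K_\nu=8D^2T^2\max_jM_j.$$

Each $M_j$ is a supremum of continuous functions, so it is measurable.

*The inequality.* Fix $\pi$, a stage $u$ and a coordinate $j$, and write $R=R_\nu(\pi,\delta)$. Define two policies $\pi^+$ and $\pi^-$. Both follow $\pi$ before stage $u$ and $\pi_\delta$ after it. At stage $u$, the policy $\pi^\pm$ takes $\pi(s)$ if $\pm d_{u,j}(s,\pi(s),\delta)>0$, and takes $\pi_\delta(s)$ otherwise.

The law of $S_u$ is the same under all three policies. Losses are nonnegative, so both new policies have regret at most $R$. By (5),

$$w:=J_j(\pi^+)-J_j(\pi^-)=E^\pi|d_{u,j}(S_u,A_u,\delta)|.$$

For every $h>0$,

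$$F(\delta\pm h\mathbf e_j)\ge(\delta\pm h\mathbf e_j)^{\mathsf T}J(\pi^\pm)\ge F(\delta)-R\pm hJ_j(\pi^\pm).$$

Adding the two inequalities gives $w\le2R/h+M_j(\delta)h$. Taking the infimum over $h$ gives $w^2\le8M_j(\delta)R$. Summing $w$ over the at most $DT$ pairs $(u,j)$ proves (2).

*The tail bound on a line.* Restrict $F$ to a line parallel to $\mathbf e_j$. The restriction $f$ is convex with slopes in $[0,T]$, so its second derivative is a measure $\omega$ of mass at most $T$. Moreover,

$$f(x+h)+f(x-h)-2f(x)=\int(h-|y-x|)_+\,\omega(dy)\le h\,\omega\big((x-h,x+h)\big).$$

Thus every point with $M_j>k$ is the center of an open interval $I$ with $\omega(I)>k|I|/2$. By the Vitali covering lemma, any compact set of such points is covered by the threefold dilates of finitely many disjoint intervals of this kind. Hence the set $\{M_j>k\}$ has length at most $6T/k$ on the line.

*The tail bound on a simplex.* Let

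$$\mathcal C=\{\theta\delta:0\le\theta\le1,\ \delta\in\Delta(\delta_0,\eta)\},$$

and let $\mathcal C_j$ be its projection along $\mathbf e_j$. The convex body $\mathcal C$ contains $(1-\eta)\delta_0$ and $(1-\eta)\delta_0+\eta\mathbf e_j$. Its chord length in direction $\mathbf e_j$ is therefore a nonnegative concave function on $\mathcal C_j$ with maximum at least $\eta$. Comparison with a cone gives

$$\mathrm{vol}_D(\mathcal C)\ge\eta\,\mathrm{vol}_{D-1}(\mathcal C_j)/D.$$

For $x$ uniform on $\mathcal C$, Fubini's theorem now gives $P(M_j(x)>k)\le6DT/(\eta k)$.

The point $\delta=x/\|x\|_1$ is uniform on $\Delta(\delta_0,\eta)$. Homogeneity gives $M_j(\delta)=\|x\|_1M_j(x)\le M_j(x)$. Replacing $k$ by $k/(8D^2T^2)$ and taking a union bound over $j$ proves (3). ∎

### A.2 Proof of Lemma 4

We may assume $K_\nu(\delta)<\infty$. At a stage-$u$ state $s$, put $z=\phi_u(s,\pi_\delta(s))-\phi_u(s,\hat\pi(s))$. Greediness gives $z^{\mathsf T}\hat\beta_u\le0$, so

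$$g_u(s,\hat\pi(s),\delta)\le z^{\mathsf T}(\beta_u(\delta)-\hat\beta_u)+2\xi\le\frac\rho c\,\|d_u(s,\hat\pi(s),\delta)\|_1+2\xi.$$

Sum along a trajectory of $\hat\pi$ and apply (2). With $R=R_\nu(\hat\pi,\delta)$,

$$R\le\frac\rho c\sqrt{K_\nu(\delta)R}+2T\xi\le\frac R2+\frac{K_\nu(\delta)\rho^2}{2c^2}+2T\xi.$$

Rearranging proves the lemma. ∎

### A.3 Proof of Proposition 5

We suppress $\delta$. Put $\lambda=\log(3pT/\alpha)$ and $\zeta=6T\sqrt{\kappa\lambda/n}$, so that $\zeta\le\rho/(8\Lambda)$. Write $\epsilon_t=\|\hat\beta_t-\beta_t\|$.

Condition on the estimates for stages after $t$. The pairs $(x,y)$ used at stage $t$ are then independent and identically distributed, with $|y-x^{\mathsf T}\beta_t|\le2T$. Let

$$b(s,a)=E[y\mid s,a]-\phi_t(s,a)^{\mathsf T}\beta_t.$$

By (F1), (F2) and the normal equations,

$$\epsilon_t\le2\big(\zeta+\|E[xb]\|\big)\tag{6}$$

except with probability $3pe^{-\lambda}=\alpha/T$. Assume that (6) holds at every stage. Since $Exx^{\mathsf T}=I$, any bounded $f$ satisfies

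$$\|E[xf]\|\le\min\{\sup|f|,\ \sqrt\kappa\,E|f|\}.$$

We use backward induction over blocks. Suppose $\epsilon_u\le\rho$ in all later blocks, and put $\bar R=k\rho^2/c^2+4T\xi$.

At the last stage $t$ of the current block, $b$ equals the model error minus the expected subsequent regret of the greedy policy. The latter is nonnegative. Its mean is $R_{\nu_{t+1}}(\hat\pi,\delta)$, which is at most $\bar R$ by Lemma 4, or zero if $t=T$. Thus

$$\epsilon_t\le2\sqrt\kappa\,\bar R+2\zeta+2\xi.$$

At other stages, clipping cannot increase the error, so $|\hat V_{t+1}-V_{t+1}|\le\sqrt\kappa\,\epsilon_{t+1}+\xi$ everywhere. Thus

$$\epsilon_t\le2\sqrt\kappa\,\epsilon_{t+1}+2\zeta+4\xi.$$

Unroll at most $L$ steps and use $2\sqrt\kappa\ge2$. Every stage of the block satisfies

$$\epsilon_t\le\Lambda(\bar R+2\zeta+4\xi)\le\frac{\Lambda k\rho^2}{c^2}+2\Lambda\zeta+8T\Lambda\xi\le\frac\rho2+\frac\rho4+\frac\rho4=\rho.$$

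This completes the induction. ∎

### A.4 Proofs of Theorem 6 and Corollary 7

Set

$$k=384D^4T^4/\eta,\qquad\rho=c^2/(2\Lambda k),\qquad B=\lceil8\log(2/\alpha)\rceil.$$

Take the smallest $n$ allowed by Proposition 5 for failure probability $1/8$. The bound on $\xi$ implies $\xi\le\rho/(32T\Lambda)$. We also have $2\xi\le\rho\le\varepsilon/(48\sqrt\kappa)$.

By (4) and Proposition 5, each run succeeds with probability at least $3/4$, meaning that all its estimates are within $\rho$ of the coefficients at its own preference $\delta$.

The values of any policy at $\delta$ and $\delta_0$ differ by at most $\eta T$, and hence so do the optimal Q-functions. Taking $L_2(\mu_t)$ norms gives $\|\beta_t(\delta)-\beta_t(\delta_0)\|\le\eta T+2\xi$. A successful run is therefore within

$$\rho+\eta T+2\xi\le\tau:=\varepsilon/(12\sqrt\kappa)$$

of $\beta_t(\delta_0)$ at every stage.

By Hoeffding's inequality, more than half the runs succeed except with probability $e^{-B/8}$. By (F2), all pooled matrices lie between $I/2$ and $2I$ except with probability $2pT(24pT)^{-B}\le e^{-B/8}$. Assume both events, which together have probability at least $1-\alpha$.

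In the pooled norm, successful estimates are within $\sqrt2\tau$ of the target. The selected ball therefore has radius at most $2\sqrt2\tau$, and it contains a successful estimate. Its center is within $3\sqrt2\tau$ of the target in that norm, and within $6\tau=\varepsilon/(2\sqrt\kappa)$ in Euclidean norm. The error in every Q-value is at most $\varepsilon/2+\xi\le\varepsilon$.

The number of episodes is $BTn$, which has the stated order. The computation consists of the action maximizations, $BT$ regressions, and $O(TB^2)$ distance evaluations. This proves Theorem 6.

For Corollary 7, add one basis reward for each stage-action pair, equal to the indicator of that pair. Then $D\le TA+1$. Any action other than $\pi_\delta(s)$ has $\|d_t\|_1\ge2$, so we may take $c=1/\sqrt\kappa$. Let $\delta_0$ put all its weight on the original reward. Each $\delta\in\Delta(\delta_0,\eta)$ gives a positive multiple of that reward with bonuses at most $\eta/(1-\eta)\le\varepsilon$. Apply Theorem 6 with $\xi=0$ and $m=T$. ∎

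### A.5 Proof of Theorem 8

We use $D$ identical rewards, so one reward suffices for the construction. Nearly orthogonal actions and geometrically shrinking signals are borrowed from Weisz et al. (2021). We chain $m+1$ hidden actions so that each cohort uncovers at most one, while preserving separation.

*Actions.* In this proof, let $n=\lfloor\sqrt p\rfloor-1$ and $\gamma=n^{-1/4}$. By Hoeffding's inequality and a union bound, there are $Z=\lfloor e^{(n-1)\gamma^2/16}\rfloor$ normalized sign vectors $z\in\mathbb R^{n-1}$ with pairwise inner products in $[-\gamma/2,\gamma/2]$. Our actions are the unit vectors

$$\big(\sqrt{1-3\gamma/2}\;z,\ \sqrt{3\gamma/2}\big)\in\mathbb R^n.$$

Distinct actions have inner product in $[\gamma,2\gamma]$. For $C$ large enough, $p\ge CL^5$ implies

$$\gamma\le1/4,\qquad1/(2\gamma)\ge p^{1/9},\qquad Z\ge\max\{4,(2\gamma)^{-(L-1)}\}.$$

Put $f(a,b)=\min\{1,\langle a,b\rangle/(2\gamma)\}\in[1/2,1]$ and $f(\varnothing,b)=1$.

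*Transitions.* There is a first stage, then $m$ blocks of $L$ stages, then a last stage with one action. Taking $b$ at the first stage leads to the state $(b,\varnothing,1,0)$. At position $i$ of a block, taking $b$ in state $(v,a,x,y)$ leads to

$$\begin{cases}(v,\ b,\ xf(a,b),\ y+b/L)&\text{if }i<L,\\(y+b/L,\ \varnothing,\ 1,\ 0)&\text{if }i=L.\end{cases}$$

The states are the finitely many reachable tuples. In each of them, $v$ is a convex combination of actions and $0<x\le1$.

*Rewards.* A member of the family is specified by hidden actions $w_0,\dots,w_m$. At position $i$ of block $j$, put

$$h=(2\gamma)^{i-1}\,x\,f(a,b)\,\langle v,w_{j-1}\rangle\,\langle b,w_j\rangle\in[0,1].$$

The reward is Bernoulli, with mean $(1-2\gamma)h\,1_{b=w_j}$ if $i<L$ and mean $h$ if $i=L$. The first stage has reward zero. The last stage has a Bernoulli reward with mean $\langle v,w_m\rangle$.

*Values.* We claim that at position $i$ of block $j$,

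$$Q\big((v,a,x,y),b\big)=h+\langle y+b/L,w_j\rangle+\frac{L-i}L+m-j.\tag{7}$$

For $b\ne w_j$ we have $f(a,b)\langle b,w_j\rangle\le2\gamma\le f(a,w_j)$. Hence $b=w_j$ maximizes the first term of (7). It maximizes the second by a margin of at least $1/(2L)$. So (7) implies

$$V(v,a,x,y)=(2\gamma)^{i-1}xf(a,w_j)\langle v,w_{j-1}\rangle+\langle y,w_j\rangle+\frac{L-i+1}L+m-j.\tag{8}$$

We verify (7) by backward induction. If $i=L$, the next state has value $\langle y+b/L,w_j\rangle+m-j$, by (8) or by the definition of the last stage. The reward supplies $h$.

If $i<L$, apply (8) to the next state. For $b\ne w_j$ its first term is $h$, because $2\gamma f(b,w_j)=\langle b,w_j\rangle$. For $b=w_j$ its first term is $2\gamma h$, and the reward supplies the rest. The remaining terms agree with (7).

At the first stage, $Q(b)=\langle b,w_0\rangle+m$, so every action other than $w_0$ loses at least $1/2$.

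Equation (7) is linear in the $n^2+n+1\le p$ features

$$\big(xf(a,b)\,v\otimes b,\ \ y+b/L,\ \ 1\big).$$

Use the features $(b,1)$ at the first stage and $v$ at the last. Restrict each stage's features to their span and choose an optimal design, so that $\kappa=p$ is a valid leverage bound. Neither the features nor the design depends on the hidden actions. Every suboptimal action loses at least $1/(2L)$, and feature differences have norm at most $2\sqrt p$. This gives the claimed separation.

*Information.* Draw $w_0,\dots,w_m$ independently and uniformly. Consider an altered experiment in which, during cohort $k$, all rewards in blocks $j\le m-k+1$ are reported as zero.

By induction on $k$, the data from its first $k$ cohorts depend on the hidden actions only through $w_{m-k+1},\dots,w_m$. In cohort $k$, an action in a block $j\le m-k+1$ precedes all informative rewards of its own episode. Given the earlier cohorts, it is therefore independent of $w_j$, and equals $w_j$ with probability $1/Z$.

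Couple the real and altered experiments with the same random variables. They differ only if some suppressed reward would have been one. At each step this has probability at most $1/Z$ if $i<L$, and at most $(2\gamma)^{L-1}$ if $i=L$. With $N$ episodes, the experiments differ with probability at most $NT(2\gamma)^{L-1}\le1/4$.

In the altered experiment, the learner's output is independent of $w_0$. In the real one, it therefore equals $w_0$ with probability at most $1/Z+1/4\le1/2$. The same bound holds for some fixed choice of the hidden actions. ∎

### A.6 Proof of Theorem 9

We may assume $\varepsilon\le1$. Put

$$\eta=\frac\varepsilon{4T},\qquad k=\frac{96D^4T^4}{\eta\alpha},\qquad\rho=\min\Big\{\frac\varepsilon{2C_0T},\frac{c^2}{2kC_0^2T^2}\Big\}.$$

Draw $\delta$ uniformly from $\Delta(\delta_0,\eta)$. By (3), with probability at least $1-\alpha/2$ we have $K_{\sigma_t}(\delta)\le k$ for all $t$.

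For $t=T,\dots,1$, collect $n$ episodes that start from $\sigma_t$, take a uniformly random action, and then follow the rules already learned. Let $y$ be the return at $\delta$, and let $\tilde Q_t(s,a)$ be its conditional mean. Choose $\hat\pi_t\in\Pi_t$ to maximize the sample mean of $|\mathcal A_t|\,y\,1_{A_t=\pi(S_t)}$, where $\mathcal A_t$ is the action set.

By the Vapnik–Chervonenkis inequality, with probability at least $1-\alpha/2$ these sample means are all within

$$O\Big(AT\sqrt{(v\log(en)+\log(2T/\alpha))/n}\Big)$$

of $E_{\sigma_t}\tilde Q_t(S,\pi(S))$. A polynomial $n$ makes this at most $\rho/8$.

Let $R_t=E_{\sigma_t}g_t(S,\hat\pi_t(S),\delta)$, and suppose $R_u\le\rho$ for all $u>t$. From any stage-$t$ state and action, the law of $S_u$ is at most $C_0\sigma_u$. Hence $0\le Q_t-\tilde Q_t\le C_0T\rho$ everywhere. Comparing $\hat\pi_t$ with the optimal rule, which belongs to $\Pi_t$, gives

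$$R_t\le\rho/4+C_0T\rho\;\sigma_t(\hat\pi_t\ne\pi_\delta).$$

Apply (2) to the policy that uses $\hat\pi_t$ once and then follows $\pi_\delta$. It shows that $\sigma_t(\hat\pi_t\ne\pi_\delta)\le\sqrt{kR_t}/c$. As in Lemma 4,

$$R_t\le\rho/2+k(C_0T\rho/c)^2\le\rho.$$

By induction this holds at all stages. The regret from $\sigma_1$ is at most $C_0T\rho$ at $\delta$, and at most $C_0T\rho+2\eta T\le\varepsilon$ at $\delta_0$. ∎

### A.7 Proof of Corollary 10

Let $G=\lceil DT/\varepsilon\rceil$, and take the points of $\Delta$ whose coordinates are multiples of $1/G$. There are at most $(G+1)^{D-1}$ of them, and every preference is within $\ell_1$ distance $\varepsilon/T$ of one. Apply Theorem 6 at each, with failure probability $\alpha/(G+1)^{D-1}$.

Using the nearest grid point gives an estimate $\hat Q$ with error at most $2\varepsilon$ everywhere. Define

$$\hat{\mathcal A}_t(s,\delta)=\{a:\hat Q_t(s,a,\delta)\ge\max_b\hat Q_t(s,b,\delta)-4\varepsilon\}.$$

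Differences between two Q-values are estimated to within $4\varepsilon$, which gives both claims. ∎

### A.8 Proof of Theorem 11

We suppress $\delta$, assume $K<\infty$, and let $\lesssim$ hide factors depending only on $T$ and $\kappa$. Put

$$\tau=\sqrt{\lambda/N},\qquad u_t=\hat\beta_t-\beta_t,\qquad\hat\Sigma_t=P_Nx_tx_t^{\mathsf T},\qquad\hat C_t=P_Nx_tx_{t+1}^{*\mathsf T}.$$

Terms involving stage $T+1$ are zero.

Apply (F1), using the Frobenius norm for matrices. With probability at least $1-\alpha/2$, for all $t$,

$$\|\hat\Sigma_t-I\|+\|\hat C_t-C_t\|+\|P_Nx_te_t\|\lesssim\tau.$$

For $\Gamma$ large enough this implies $\hat\Sigma_t\succeq I/2$. The normal equations are

$$\hat\Sigma_tu_t=P_Nx_te_t+P_N\big[x_t(\hat V_{t+1}-V_{t+1})(S_{t+1})\big].\tag{9}$$

Since $|\hat V_{t+1}-V_{t+1}|\le\sqrt\kappa\,\|u_{t+1}\|$, backward induction gives $\|u_t\|\le\rho$ for all $t$, where $\rho\lesssim\tau$ is deterministic.

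Write $\hat V_t(s)-V_t(s)=\phi_t(s,\pi_\delta(s))^{\mathsf T}u_t+h_t(s)$. On the event above,

$$0\le h_t(s)\le H_t(s):=\max_a\big\{\rho\,\|\phi_t(s,a)-\phi_t(s,\pi_\delta(s))\|-g_t(s,a)\big\}\le2\sqrt\kappa\,\rho.$$

The function $H_t$ is deterministic. For $t\ge2$, consider the policy that starts from $\nu_t$, takes the action attaining this maximum, and then follows $\pi_\delta$. Let $R$ be its regret. Separation and (2) give

$$EH_t(S_t)\le\frac\rho c\sqrt{KR}-R\le\frac{K\rho^2}{4c^2}.$$

Any $X\in[0,b]$ satisfies $Ee^{X/b}\le e^{2EX/b}$. By Markov's inequality, $P_NX\le2EX+b\log(2T/\alpha)/N$ except with probability $\alpha/(2T)$. Applying this to each $H_t$ gives $P_NH_t\lesssim(1+K/c^2)\tau^2$ for all $t\ge2$, except with probability $\alpha/2$.

Finally, (9) can be rewritten as

$$u_t-P_Nz_t=C_t(u_{t+1}-P_Nz_{t+1})+(I-\hat\Sigma_t)u_t+(\hat C_t-C_t)u_{t+1}+P_N[x_th_{t+1}(S_{t+1})].$$

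The last three terms have norm $\lesssim(1+K/c^2)\tau^2$, and $\|C_t\|\le\kappa$. Backward induction completes the proof. ∎
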